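# Complex elastic moduli for the Instantaneous Normal Modes of truncated soft spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We study the Hessian of the Hamiltonian of soft spheres in dimension $d=2,3$, with positions drawn from a translation-ergodic Gibbs state. Temperature and activity are arbitrary, provided the potential $r^{-m}$, $m>d$, is sharply cut off at a large enough finite distance. We take the infinite-volume limit and then let the wave vector $k$ tend to zero. We prove that, in the variable $\lambda/k^2$, the averaged spectral measure of a plane wave converges to that of a homogeneous medium with strictly complex elastic moduli, plus an atom due to finite clusters. In an isotropic state the longitudinal and transverse lines are Lorentzian. We also prove that the mean eigenfunction correlator of the unstable modes is not summable, and that for $d=2$ the smoothed density of states diverges at least logarithmically at $\lambda=0$.*

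&nbsp;

For a short time the motion of a liquid is governed by the Hessian of its potential energy at the current configuration. The eigenvectors of this matrix are the Instantaneous Normal Modes (INM) [1]. In more than one dimension some of them are unstable, and two questions about the eigenvalues near $\lambda=0$ have long been debated.

The first is whether all unstable modes become localized below some temperature, as was proposed in connection with the glass transition [2]. Later simulations find such a transition for the saddles of the energy, but not for the INM [3]. The second concerns the density of states. A finite nonzero density at $\lambda=0$ gives a distribution of frequencies linear in $|\omega|$, which has been put forward as a universal law [4]. Simulations and effective medium theories show a singularity at that point [5,6].

Analytic work on these questions has relied on closures. Cavagna, Giardina and Parisi [7] improved on the Gaussian theories [8] and computed the spectrum in one dimension, treating the pair couplings as independent. They singled out the unstable modes in higher dimension as the next problem. Independence, however, turns the liquid into a tree-like graph, which has no wave vectors. The theory of [6] keeps the geometry of space, but it postulates a continuum with random moduli of both signs and solves it in a self-consistent approximation. The effective modulus comes out complex. The idea that a lossless random network can absorb energy goes back to Dykhne [9]. A rigorous version is known for separated resonant inclusions, with a loss that is removed after homogenization [10]. Classical stochastic homogenization [11] needs positive couplings; see [12] for the obstructions that arise when they change sign.

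Here we prove that complex moduli arise in the Gibbs ensemble itself, with no closure and no independence assumption. We then draw consequences for both questions. The mechanism is as follows. Certain rare clusters of particles respond, in distribution, exactly like oscillators with a Cauchy distributed stiffness. As in Lloyd's model [13], averaging turns them into absorbers. An arbitrarily small density of absorbers controls the deformation of the whole network, and this takes the place of ellipticity.

Let $d\in\{2,3\}$, $m>d$ and $V(x)=|x|^{-m}$. The particles interact through $V(x)\mathbf 1_{|x|<\bar r}$, with a sharp cut-off as in [7]. Let $X$ be distributed according to a translation-ergodic Gibbs state at inverse temperature $\beta>0$ and activity $\gamma>0$, and let $\rho$ be its density. Such states exist for all $\beta,\gamma$. At low density the Gibbs state is unique, and hence isotropic [14].

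A *bond* is a pair of particles at distance less than $\bar r$. Its *stretch* under a displacement $u$ is the vector $u_x-u_y$. The Hessian of the particles in the ball $\Lambda$ of radius $L$ is
$$
(Au)_x=\sum_{y:\ xy\ \text{bond}}J(x-y)(u_x-u_y),\qquad J(x)=\nabla^2V(x)=\frac{m\,[(m+2)\hat x\hat x^T-1]}{|x|^{m+2}} , \tag{1}
$$
where $\hat x=x/|x|$. Note that every block $J$ is indefinite. Let $\lambda_\alpha,\phi_\alpha$ be the eigenvalues and real orthonormal eigenvectors of $A$. For a unit vector $e\in\mathbb C^d$, the averaged spectral measure of a plane wave is the probability measure
$$
S_{L,k}=\frac1{\rho|\Lambda|}\,\mathbb E\sum_\alpha\Big|\sum_x e^{ik\cdot x}\,e\cdot\phi_\alpha(x)\Big|^2\delta_{\lambda_\alpha}. \tag{2}
$$
Scalar products $\langle\cdot,\cdot\rangle$ are antilinear in the first argument, while the dot product is bilinear.

**Theorem 1.** *There is $\bar r_0=\bar r_0(d,m,\beta,\gamma)$ such that the following holds for $\bar r_0\le\bar r<\infty$. The bonds form a unique infinite cluster $X_\infty$, which contains a fraction $\theta>0$ of the particles. There is a complex $d\times d$ matrix $\mathsf C(\hat k)$, quadratic in the unit vector $\hat k$, with*
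$$
\operatorname{Im}\langle v,\mathsf C(\hat k)v\rangle<0\quad\text{for all }v\ne0,
$$
*and with the following property. Let $S_k$ be any vague limit point of $S_{L,k}$ as $L\to\infty$. As $k\to0$ in the direction $\hat k$, the law of $\mu=\lambda/k^2$ under $S_k$ converges weakly to*
$$
(1-\theta)\,\delta_0+\frac\theta\pi\operatorname{Im}\big\langle e,(\mathsf C(\hat k)-\mu)^{-1}e\big\rangle\,d\mu . \tag{3}
$$

If the state is $O(d)$-invariant, covariance of (3) forces $\mathsf C=c_\parallel\hat k\hat k^T+c_\perp(1-\hat k\hat k^T)$. The longitudinal and transverse lines are then
$$
\frac\theta\pi\,\frac{|\operatorname{Im}c|}{(\mu-\operatorname{Re}c)^2+(\operatorname{Im}c)^2},\qquad c=c_\parallel,\ c_\perp . \tag{4}
$$
A stable elastic medium would give a delta function at the squared speed of sound. Here the relative width does not shrink with $k$, and the unstable modes carry the limiting fraction $\theta|\arg c|/\pi>0$ of the wave.

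We start with some elementary facts. Since the potential is nonnegative, the law of $X$ in a bounded set $\Delta$, given the particles outside, has density at most $e^{\gamma|\Delta|}$ with respect to the Poisson process of intensity $\gamma$. Its correlation functions are at most $\gamma^ne^{-\beta H(x_1,\dots,x_n)}$, where $H$ is the energy. In particular, local sums of $|J|$ have all moments.

Large voids are also unlikely. The probability that a cube of side $s$ contains exactly one particle is $\gamma\int\mathbb E[\mathbf 1_{\rm empty}e^{-\beta h(x)}]\,dx$, where $h(x)$ is the energy of a test particle. This is at most one. Restricting $x$ to the concentric cube of side $s/2$ and using $e^{-\beta h}\ge1-\beta h$, we get
$$
\mathbb P(\text{empty})\le\frac{2^d}{\gamma s^d}+\beta\gamma\int_{|y|>s/4}V(y)\,dy . \tag{5}
$$
The bound is independent of $\bar r$. It also holds given the particles outside any bounded set that contains the $\bar r$-neighbourhood of the cube.

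**Lemma 1.** *Fix a graph on finitely many labelled particles, and use its edges as the bonds in (1). For all distinct collinear positions, and for almost all positions, the kernel consists of the displacements that are constant on each component.*

*Proof.* For collinear positions, (1) is a direct sum of scalar graph Laplacians, each with weights of one sign. So the determinant obtained by clamping one particle in each component is nonzero there. It is analytic on the connected set of distinct positions, and hence nonzero almost everywhere. ∎

We now construct the resonant clusters. Let $B=\{|x|<\delta\}$. Let $y_1,\dots,y_r$, with $r\ge1$, be distinct points outside $\bar B$, called *terminals*, and put $n=dr$. Place $N$ particles in $B$, bonded to one another and to all terminals, and call one of them the *hub*. Measure displacements relative to that of the hub, writing $w\in\mathbb R^n$ for the terminals and $v$ for the other $N-1$ particles. These bonds define a quadratic form in $(w,v)$. Its matrix and its *response* are
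$$
T=\begin{pmatrix}Z&\ell^T\\ \ell&M\end{pmatrix},\qquad \mathcal L(T)=\{(w,\sigma):\ \sigma=Zw+\ell^Tv,\ \ \ell w+Mv=0\}. \tag{6}
$$
When $\ell w+Mv=0$, the cluster contributes $\sigma_i$ to $Au$ at $y_i$, and $-\sum_i\sigma_i$ at the hub.

The response is a Lagrangian subspace of $\mathbb R^{2n}$. These subspaces form a compact manifold, on which we fix a Riemannian volume. Call $T$ *proper* if $\ker M\cap\ker\ell^T=0$. For proper $T$, the pair $(w,\sigma)$ determines $v$, and $\mathcal L$ is analytic in $T$. Eliminating some components of $v$ by a Schur complement changes neither the response nor properness.

Tangent vectors at $\mathcal L$ are quadratic forms on $\mathcal L$. Differentiating (6) gives $w\cdot\dot\sigma-\dot w\cdot\sigma=(w,v)\cdot\dot T(w,v)$. So the derivative of the response is the restriction of the form $\dot T$ to the solutions of $\ell w+Mv=0$.

Suppose that all blocks of a real symmetric $T$ are $n\times n$ and that $\ell$ is invertible. Let $T_t$ have $M+t$ in place of $M$. As $t$ runs over $\mathbb R\cup\{\infty\}$, the response $\mathcal L(T_t)$ describes an analytic closed curve, the *loop* of $T$. At $t=\infty$ it is the graph of $Z$.

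Networks of freely chosen springs are known to realize very general responses [15]. We need a whole law of responses, and only the positions of identical particles are at our disposal.

**Lemma 2.** *There are $N$, $C$, a compact set $\mathcal K$ of $N$-tuples of distinct points of $B$, and a closed ball $\mathcal T$ of symmetric $2n\times2n$ matrices with invertible $\ell$, with the following property. For all terminals close enough to $(y_i)$ there is a probability density $\psi\le C$ on $\mathcal K$, measurable in the terminals, such that:*

*(a) Under $\psi$ the response has the law of $\mathcal L(T_t)$, where $T$ is uniform in $\mathcal T$ and $t$ is an independent standard Cauchy variable.*

*(b) For every cluster with $\psi>0$, the equation $\ell w+Mv=0$ implies*
$$
|v|\le C\Big(|w|+\Big|\sum_i\sigma_i\Big|\Big). \tag{7}
$$
*For the matrices $T_t$, the same equation together with $w=0$ and $\sum_i\sigma_i=0$ implies $v=0$.*

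*Proof.* **(i) A limiting model.** Put $Q$ equally spaced collinear particles at the origin, one of which is the hub, and let their spacing tend to zero. By Lemma 1 their internal stiffness is a diverging multiple of an invertible matrix. After their relative displacements are eliminated, they act in the limit as one clamped particle with couplings $QJ$.

Put $\epsilon=Q^{-1/(m+2)}$. A *dimer* is a pair of particles at $x\pm\epsilon h\nu$, where $x\in B\setminus\{0\}$, $h>0$ and $\nu$ is a unit vector orthogonal to $x$. Write its displacements as $v_0\pm v_1$. Its internal bond and its bonds to the origin give $Q$ times a form that is analytic in $(h,\epsilon)$. At $\epsilon=0$ this form is
$$
2v_0\cdot J(x)v_0+v_1\cdot\big[2J(x)+4J(2h\nu)\big]v_1 .
$$
Define $h_0$ by $2(2h_0)^{-m-2}=(m+1)|x|^{-m-2}$. At $h=h_0$ the bracket has eigenvalue $0$ along $x$. It has a positive eigenvalue along $\nu$ and, if $d=3$, a negative one in the third direction. The zero eigenvalue is therefore simple, and its $h$-derivative is nonzero.

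Continue the corresponding eigenvector to $(h,\epsilon)$ near $(h_0,0)$, and give it length $|x|/(2\epsilon h_0)$. We call it the soft mode. As $(h,\epsilon)\to(h_0,0)$ we have $2\epsilon hv_1\to x$, and the eigenvalue equation gives
$$
v_0\to-\tfrac12J(x)^{-1}\,\partial_\nu J(x)\,x=\tfrac12(m+2)\nu .
$$
So the pairing of the soft mode with a smooth force field $F$ tends to
$$
\mathcal D_{x,\nu}F=x\cdot\partial_\nu F(x)+(m+2)\,\nu\cdot F(x). \tag{8}
$$

Take finitely many dimers $(x_\alpha,\nu_\alpha)$ with distinct centres, and let $s_\alpha$ be the amplitudes of their soft modes. The coefficient of $s_\alpha^2$ in the total form is a constant multiple of $Q\epsilon^{-2}(\kappa_\alpha+Q^{-1}R_\alpha)$. Here $\kappa_\alpha$ is the small eigenvalue, and $R_\alpha$ is smooth in $\epsilon$ and in all the lengths $h$. By the implicit function theorem we can choose the lengths so that these coefficients equal prescribed numbers $\mu_\alpha$. For $\mu$ in a compact set and large $Q$, the lengths are smooth in $\mu$ and tend uniformly to their values $h_0$.

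The other modes have stiffness of order $Q$. Their couplings to $s$ are $O(\epsilon^{-1})$ and to $w$ are $O(1)$. Eliminating them costs $O(\epsilon^{-2}/Q)\to0$. After we subtract a form $w\cdot Z_Qw$ that is independent of $\mu$, the total form converges, locally uniformly in $\mu$, to
$$
\sum_\alpha\mu_\alpha s_\alpha^2-2\sum_\alpha s_\alpha\mathcal D_\alpha F_w-\sum_{\alpha\ne\alpha'}s_\alpha s_{\alpha'}\mathcal D_\alpha F_{\alpha'} . \tag{9}
$$
Here $\mathcal D_\alpha=\mathcal D_{x_\alpha,\nu_\alpha}$ and
$$
F_w(x)=\sum_iJ(x-y_i)w_i,\qquad F_\alpha(x)=-\partial_{\nu_\alpha}J(x-x_\alpha)\,x_\alpha+(m+2)J(x-x_\alpha)\,\nu_\alpha .
$$

**(ii) Independence of the fields.** Since (8) is linear in $\nu$, we may take $\nu=\Omega x$ with $\Omega$ real and antisymmetric. Identities in $x$ can then be continued analytically. We have $\nabla^jV(\xi)[a_1,\dots,a_j]=P(\xi)\,(\xi\cdot\xi)^{-m/2-j}$, where $P$ is a polynomial and
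$$
P(\xi)=c_j\prod_i(\xi\cdot a_i)\quad\text{on the complex cone }\xi\cdot\xi=0,\qquad c_j\ne0. \tag{10}
$$
If the $a_i$ are real and nonzero, then $P\not\equiv0$, because every real vector is the real part of a point of the cone.

If $w_i\ne0$ and $\Omega y_i\neq0$, the function $\mathcal D_{x,\Omega x}F_w$ has the nonzero leading singularity $\nabla^3V(x-y_i)[y_i,\Omega y_i,w_i]$. Hence the functionals $w\mapsto\mathcal D_{x,\nu}F_w$ span the dual of $\mathbb R^n$. Choose two groups of $n$ dimers, each of which gives a basis. After a small perturbation we may assume the following for $\alpha\ne\alpha'$. The vector $x_{\alpha'}-x_\alpha$ is orthogonal to neither $x_\alpha$ nor $\nu_\alpha$, and $(x_\alpha-y)\cdot(x_{\alpha'}-y)\ne0$ whenever $y$ is a terminal or a third centre.

The field felt by an additional dimer is the linear functional
$$
\Theta_{x,\nu}(w,s)=\mathcal D_{x,\nu}\Big(F_w+\sum_\alpha s_\alpha F_\alpha\Big).
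$$
Suppose that a symmetric tensor $\Xi$ on the space of $(w,s)$ satisfies $\Xi(\Theta_{x,\nu},\Theta_{x,\nu})=0$ for all $(x,\nu)$. We claim that its $ss$ block vanishes.

Let $x\to x_\alpha$ along a suitable real ray, with $\Omega x_\alpha\ne0$. By (10) the coefficient of $s_\alpha$ in $\Theta$ diverges, while all other coefficients stay bounded. So $\Xi_{\alpha\alpha}=0$.

Now take two dimers, say 1 and 2. Their centres are not parallel, so we can choose $\Omega$ with $x_2\cdot\Omega x_1\ne0$. Put $\xi_\alpha=x-x_\alpha$. The coefficient of $s_\alpha$ is $P_\alpha(x)(\xi_\alpha\cdot\xi_\alpha)^{-m/2-4}$, with $P_\alpha$ a polynomial. On the cone $\xi_\alpha\cdot\xi_\alpha=0$, (10) gives
$$
P_\alpha=-c_4(\xi_\alpha\cdot x_\alpha)^2(\xi_\alpha\cdot\Omega x_\alpha)(\xi_\alpha\cdot\nu_\alpha).
$$
Let $x^*=\frac12(x_1+x_2)+ix'$, where $x'$ is real, orthogonal to $x_1-x_2$, and of length $\frac12|x_1-x_2|$. This point lies on both cones. It lies on the cone of no other centre or terminal $y$, since the real part of $(x^*-y)\cdot(x^*-y)$ is $(x_1-y)\cdot(x_2-y)$. Each factor of $P_1(x^*)$ and $P_2(x^*)$ has nonzero real part.

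Continue the identity $\Xi(\Theta,\Theta)=0$ towards $x^*$ within the complement of the cones, which is connected. Multiply it by $(\xi_1\cdot\xi_1)^{m/2+4}(\xi_2\cdot\xi_2)^{m/2+4}$ and let $x\to x^*$. Only the term $2\Xi_{12}P_1(x^*)P_2(x^*)$ survives. So $\Xi_{12}=0$, which proves the claim.

**(iii) A loop of regular values.** In (9), give every dimer of the first group the value $\mu_\alpha=t$. Give the second group a large fixed value. Eliminating the second group produces a matrix $T_t$ with invertible $\ell$.

For $t\in\mathbb R\cup\{\infty\}$, let $\mathcal S_t$ be the $n$-dimensional space of those $(w,s)$ that solve the equations for $s$. At $t=\infty$, the equations of the first group are $s_\alpha=0$. The equations of the second group show that $s$ determines $w$ on $\mathcal S_t$. So by (ii), no nonzero symmetric tensor on $\mathcal S_t$ annihilates all the forms $\Theta_{x,\nu}^2$. These forms therefore span the quadratic forms on $\mathcal S_t$. By compactness, finitely many of them, with distinct centres, do so for all $t$.

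Add the corresponding dimers, with $\mu=-1/\tau$, and eliminate them. The result is analytic in the vector $\tau$ near $0$, and to first order it adds $\sum\tau\,\Theta^2$ to the form. So for small $\tau$ and all $t$, the response is a submersion in $\tau$.

Fix a small $\tau$ with no zero component. As $t$ varies we again obtain a loop. Every point of this loop is the response of (9) at a finite $\mu$ at which the matrix is proper and $\mu\mapsto\mathcal L$ is a submersion. For the point $t=\infty$ this follows by taking $t$ large and correcting $\tau$ with the implicit function theorem.

**(iv) Return to the particles.** Choose finitely many closed discs in $\mu$-space which are mapped diffeomorphically, and such that the images of their interiors cover the loop. Take $Q$ large, and then the spacing at the origin small. Let $\mathbf x(\mu)$ be the resulting configuration. After subtraction of $Z_Q$, its response is uniformly close on the discs to that of (9). This remains true for $\mathbf x(\mu)+\vartheta$, with $\vartheta$ in a small closed ball of $\mathbb R^{dN}$, and for slightly moved terminals. Let $\mathcal K$ be the set of these configurations, all of which are proper.

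Restore $Z_Q$, which maps loops to loops. By Brouwer's theorem, for every $\vartheta$ the images of the discs cover a fixed neighbourhood $\mathcal U$ of a loop. The maps are uniformly Lipschitz. So for Borel $E\subset\mathcal U$, the set of $(\mu,\vartheta)$ with response in $E$ has measure at least $c\operatorname{vol}(E)$. The image of Lebesgue measure under $(\mu,\vartheta)\mapsto\mathbf x(\mu)+\vartheta$ has bounded density. Hence the image $\mathfrak m$ of Lebesgue measure on $\mathcal K$ under the response satisfies $\mathfrak m\ge c'\operatorname{vol}$ on $\mathcal U$.

Perturb the matrix of the loop so that $M$ has simple spectrum and $\sum_i(\ell^Tv)_i\ne0$ for each eigenvector $v$ of $M$. Let $\mathcal T$ be a small ball around the new matrix, with all its loops in $\mathcal U$. These loops form a compact set of subspaces, none of which contains a nonzero $(0,\sigma)$ with $\sum_i\sigma_i=0$.

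For each $t$, including $\infty$, the map $T\mapsto\mathcal L(T_t)$ is a submersion. So the law in (a) has bounded density with respect to volume, and therefore with respect to $\mathfrak m$. Let $\psi$ be the latter density evaluated at the response of the cluster. We take a jointly measurable version that vanishes off the loops. This gives (a).

For a proper matrix whose response lies on one of the loops, $w=0$ and $\sum_i\sigma_i=0$ force $\sigma=0$, and then $v=0$. Compactness gives (7). ∎

We next find these clusters in the liquid. Choose $a\in(1.05\,\bar r,1.1\,\bar r)$ so that the state is ergodic under every lattice $Ka\mathbb Z^d$, $K\in\mathbb N$. Only countably many $a$ are excluded. Indeed, failure requires a nonzero eigenfrequency of the translation group in the dual lattice, and there are only countably many eigenfrequencies.

A *cell* is a cube of side $a$ centred at a point $j\in a\mathbb Z^d$, and $j(x)$ is the centre of the cell containing $x$. The *slot* of the cell is the ball $j+B$, with $\delta<a/100$. Particles outside all slots are *exterior*. Different slots do not interact, so their contents are independent given the exterior particles.

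The terminals of a slot are the exterior particles within distance $\bar r$ of $j$. Fix a compact set $\mathcal Y$ of terminal configurations of the kind allowed in Lemma 2. We use three more terms.

- A slot is *usable* if its terminals, translated by $-j$, belong to $\mathcal Y$, and no exterior particle has distance from $j$ in $[\bar r-\delta,\bar r+\delta]$. A particle in a usable slot is bonded exactly to the terminals and to the other particles of the slot.
- A cell is *full* if each of its $10^d$ subcubes of side $a/10$ contains an exterior particle.
- A cell is *regular* if it and its $3^d-1$ neighbours are full and have usable slots.

Since $a\sqrt d/2<\bar r$, every exterior particle is a terminal of the slot of its own cell. Two full cells that share a face have a common terminal, and all their particles are connected by bonds.

We need a standard fact about percolation. Suppose that each site of a cubic lattice is good with conditional probability at least $1-\varepsilon$, given all sites beyond a fixed distance. For small $\varepsilon$, the good sites dominate an independent field of density close to one [16]. Use the prefix $*$ when diagonal neighbours are allowed. By Peierls' argument, a site lies in a $*$-cluster of more than $s$ bad sites with probability at most $e^{-4s}$. The good sites have a unique infinite nearest-neighbour cluster. The $*$-components of its complement, the *holes*, have diameters with exponential tails. Finally, the outer $*$-boundary of a finite $*$-connected set, which we call its *rim*, is nearest-neighbour connected [17].

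Take $\bar r$ large in (5), then $\delta$ small, then $\mathcal Y$ large. With these choices the fact applies to regular cells. This is the only condition on $\bar r_0$. Let $\mathcal R$ be the infinite cluster of regular cells. Every infinite path of bonds meets $\mathcal R$, so $X_\infty$ exists and is unique.

Cover $\mathcal Y$ by finitely many of the neighbourhoods in Lemma 2. The energy is bounded on the corresponding compact sets of configurations. So there is $p_0\in(0,\frac12)$ such that the conditional law of the content of every usable slot dominates $p_0\psi$.

We may therefore generate $X$ from its exterior particles and from i.i.d. variables attached to the slots, which include uniform labels $\omega_j\in[0,1]$. A usable slot with $\omega_j\le p_0$ receives a *resonator*, drawn from $\psi$. The other slots are filled from the remaining law. Each usable slot also receives an independent uniform $T_j\in\mathcal T$. We call all these data the *environment*. It is ergodic under every $Ka\mathbb Z^d$.

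For $0\le q\le p\le p_0$ we make two modifications. In $\Lambda$ they are made only for slots farther than $2\bar r$ from the boundary.

First, in each resonator with $\omega_j\le p$, all particles but the hub lose their mass. Let $\chi$ be the indicator of the massive particles.

Second, each resonator with $\omega_j\le q$ becomes an *absorber*. Its massless particles are deleted, and all its bonds are replaced by the complex symmetric form $w\cdot Z_jw$. Here $w_i=u_{y_i}-u_{\rm hub}$ and, in terms of the blocks of $T_j$,
$$
Z_j=Z-\ell^T(M-i)^{-1}\ell,\qquad W_j(u):=-\operatorname{Im}\langle w,Z_jw\rangle\ge c|w|^2 . \tag{11}
$$
The matrices $Z_j$ are uniformly bounded. Call the resulting operator $A_q$, so that $A_0=A$. The hub–terminal pairs of an absorber still count as bonds.

Let $|z|\le1$ and $\eta=\operatorname{Im}z>0$. A solution of $(A_q-z\chi)u=\chi f$ in $\Lambda$ satisfies
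$$
\operatorname{Im}\langle\chi f,u\rangle=\eta\|\chi u\|^2+\sum_jW_j(u). \tag{12}
$$
By (7) and the equation at the hub, at every massless particle it also satisfies
$$
|u_x|\le C\Big(|u_{\rm hub}|+\sum_i|u_{y_i}|+|f_{\rm hub}|\Big), \tag{13}
$$
with $C$ independent of $p$ and $q$. These two facts show that $A_q-z\chi$ is invertible. Put
$$
G=\langle f,(A-z)^{-1}f\rangle,\qquad G_{p,q}=\langle\chi f,(A_q-z\chi)^{-1}\chi f\rangle .
$$

We use loads $f_x=e^{ik\cdot j(x)}e_x$. The vector $e_x$ is bounded, stationary, determined by the exterior particles, and the same for all particles of a slot. For such loads,
$$
\mathbb E\,G_{p,q}=\mathbb E\,G_{p,0}. \tag{14}
$$
To see this, note that a massless resonator enters the equations of the other particles only through its response. By Lemma 2(a) we may replace it by $T_t$. By (12) and Lemma 2(b), the new system is invertible for $\operatorname{Im}t\le0$. The quantity being averaged is then a rational function of $t$, bounded on that half-plane by $\|\chi f\|^2/\eta$. Its Cauchy average is its value at $t=-i$, which corresponds to (11). Treating the slots one at a time gives (14).

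The change of masses is controlled by an identity. Put $u=(A-z)^{-1}f$ and $u'=(A-\bar z\chi)^{-1}\chi f$. Then $\langle\chi f,u\rangle=\langle u',f+z(1-\chi)u\rangle$, and so
$$
G-G_{p,0}=\langle(1-\chi)f,u\rangle+\langle(1-\chi)u',f+zu\rangle . \tag{15}
$$

The dissipation (11) is concentrated on a sparse set of slots. The next lemma shows that it nevertheless detects every deformation. A *block* $b$ is a cube of $K^d$ cells, with $K$ odd, and $sb$ is the concentric cube $s$ times larger. In the lemma, $A_q$ acts on the infinite system.

**Lemma 3.** *Fix $q\in(0,p_0]$. The following holds with conditional probability tending to one as $K\to\infty$, uniformly in the environment outside $17b$. If $A_qu=0$ in $15b$ and $W_j(u)=0$ for all absorbers in $15b$, then $u$ stretches no bond in $5b$.*

*Proof.* Refill each absorber slot with an independent sample of its content conditioned on $\omega_j>q$. Call the new configuration $X'$. Given $X'$, the usable slots are absorbers independently with probability $q$. The conditional law of each slot in $X'$ is at most twice the Gibbs law. So Lemma 1 applies almost surely to all finite subsets of $X'$.

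With probability tending to one, every cell of $16b$ contains at most $\log K$ particles of $X'$, and every $*$-cluster of irregular cells meeting $15b$ has at most $\log K$ cells. Fix such an $X'$. We write $\lesssim$ for an inequality up to a constant times a power of $\log K$.

A displacement as in the lemma is constant on the hub and terminals of each absorber. Give the same value to the refilled particles. The result belongs to the space $\mathcal V_0$ of displacements annihilated in $15b$ by the Hessian of $X'$. By Lemma 1:

$(*)$ If an element of $\mathcal V_0$ stretches no bond leaving a given union of cells of $15b$, then it stretches no bond inside that union.

Generate the absorbers in $d$ independent rounds. In each round every usable slot is marked with probability $1-(1-q)^{1/d}$. Let $\mathcal V_i\subset\mathcal V_0$ consist of the displacements that are constant on the content and terminals of each slot of $15b$ marked in the first $i$ rounds.

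We construct concentric cubes $\Delta_i$, of half-side at least $(7-i)K$ cells, with the following property. The stretches of the elements of $\mathcal V_i$, on the bonds with an end in $\Delta_i$, form a space of dimension $\lesssim K^{d-1-i}$. For $i=d$ and large $K$ this dimension is zero, which proves the lemma.

For $i=0$, take half-side $7K+\frac12$ and use $(*)$. Suppose that at step $i-1$ the dimension is at most $\mathsf n$, where $\mathsf n\ge1$. The *support* of a displacement is the set of cells of $\Delta_{i-1}$ that contain an end of a stretched bond.

We count supports as in the theory of $\varepsilon$-nets [18]. The subspace of $\mathcal V_{i-1}$ whose supports lie within a given support is cut out by the conditions at no more than $\mathsf n$ cells, and it determines that support. So there are at most $(CK)^{d\mathsf n}$ supports.

If all $3^d$ slots around a regular cell are marked, then every element of $\mathcal V_i$ is constant on these $3^d$ cells. That cell is then outside its support. Hence a support with $s$ regular cells survives round $i$ with probability at most $e^{-cs}$. By a union bound, with probability tending to one every element of $\mathcal V_i$ has at most $C\mathsf n\log K$ regular cells in its support. This applies in particular to a generic element, whose support is the union of all the others.

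By $(*)$, each $*$-component of this support reaches the boundary of $\Delta_{i-1}$. So each of its cells that is farther than $\log K+2$ from the boundary lies within $\log K+1$ of a regular cell of the support. There are $\lesssim\mathsf n$ such cells.

Consider the concentric cubes whose half-side is smaller than that of $\Delta_{i-1}$ by between $K/2$ and $K$. One of them has $\lesssim\mathsf n/K$ support cells in its outer layer. Take it as $\Delta_i$. By $(*)$ the new dimension is $\lesssim\mathsf n/K$. ∎

On the event of Lemma 3, linear algebra gives a finite $\Gamma$ such that, for all $u$,
$$
\sum_{xy\ \text{in}\ 5b}|u_x-u_y|^2\le\Gamma\Big(\sum_{j\in15b}W_j(u)+\sum_{x\in15b}|(A_qu)_x|^2\Big). \tag{16}
$$
Letting $K\to\infty$, we see that almost surely every bond obeys such an estimate, with some finite block and some finite constant.

Tile space by blocks, and identify each block with its centre in $Ka\mathbb Z^d$. Call $b$ *good* if three conditions hold:

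- the estimate (16) holds with a given $\Gamma$;
- the number of particles in $15b$, and the norms of their couplings, are at most $\Gamma$;
- every $*$-cluster of irregular cells meeting $15b$ has at most $\log K$ cells.

Choose $K$ large and then $\Gamma$ large. The second choice is uniform in the outside environment, because conditional densities are bounded. The percolation fact then applies to good blocks. Let $\mathcal G$ be their infinite cluster. From now on holes are holes of $\mathcal G$, stationarity refers to $Ka\mathbb Z^d$, and constants may depend on $q$.

Near a good block, any path of cells can be rerouted along the rims of the small irregular clusters. This has two consequences. The particles of $X_\infty$ in $3b$ are connected within $5b$. Also, each $b\in\mathcal G$ contains an exterior particle $x_b\in X_\infty$.

Put $\pi(b)=b$ on $\mathcal G$. On each hole, let $\pi$ equal one chosen block of its rim. Write $\pi(x)$ for the value at the block containing $x$. All choices are made covariantly under translations. Let $r_b$ be one plus the largest diameter of a hole containing or touching $b$. It has all moments.

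For a displacement $u$, put $\hat u(b)=u(x_{\pi(b)})$. Let $g_b(u)^2$ be the left side of (16) for $b\in\mathcal G$, and zero otherwise. Write $\|g\|^2=\mathbb E g_b^2$ when $g$ is stationary. For adjacent blocks, a path along a rim gives
$$
|\hat u(b)-\hat u(b')|\le C\sum_{|b''-b|\le Cr_b}g_{b''} .
$$
By Hölder's inequality, the $L^{7/4}$ norm of the right side is at most $C\|g\|$.

Write $(A_qu)_x=\sum_y\sigma_{xy}$, with $\sigma_{yx}=-\sigma_{xy}$. On an ordinary bond $\sigma_{xy}=J(x-y)(u_x-u_y)$, and on an absorber $\sigma_{y_i,\rm hub}=(Z_jw)_i$. A bond with $\pi(x)\ne\pi(y)$ has an end in some $b\in\mathcal G$, and then
$$
|\sigma_{xy}|\le Cg_b,\qquad|\pi(x)-\pi(y)|\le Cr_b . \tag{17}
$$

We denote by $\langle\!\langle\cdot\rangle\!\rangle$ the expected sum per unit volume of a stationary quantity attached to particles, bonds or slots. An *equilibrium* is a displacement $u$ of $X_\infty$, defined up to a constant, such that its stretches are stationary functions of the environment, $A_qu=0$, and $\langle\!\langle W(u)\rangle\!\rangle<\infty$. We set it to zero on the finite clusters. By (16), $\|g\|<\infty$. So its *strain* $\mathsf E$ and its *stress* $\Sigma$ are well defined by
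$$
\mathbb E[\hat u(b)-\hat u(0)]=\mathsf E\,b,\qquad\Sigma=\big\langle\!\big\langle\sigma_{xy}\otimes(\pi(x)-\pi(y))\big\rangle\!\big\rangle .
$$
The next step adapts the usual uniqueness argument for correctors [11], with dissipation in place of energy.

**Lemma 4.** *An equilibrium with $\mathsf E=0$, or with $\langle\!\langle W(u)\rangle\!\rangle=0$, is constant. In particular, on the space of strains of equilibria, $\Sigma$ is a linear function of $\mathsf E$.*

*Proof.* If $\langle\!\langle W\rangle\!\rangle=0$, Lemma 3 shows that no bond is stretched.

Suppose that $\mathsf E=0$. Interpolate $R^{-1}\hat u(R\,\cdot)$ on $[-3,3]^d$. By the ergodic theorem, almost surely its gradient is bounded in $L^{7/4}$ and tends weakly to zero. The embedding $W^{1,7/4}\subset L^3$ is compact for $d\le3$. So there are constants $c_R$ such that
$$
\sum_{|b|\le2R}|\hat u(b)-c_R|^3=o(R^{d+3}).
$$
Also $\max_{|b|\le R}r_b=o(R)$ almost surely.

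Let $\varphi\ge0$ be smooth, supported in the unit ball, and equal to one near the origin. Pair $A_qu=0$ with $\varphi(\pi(x)/R)(u_x-c_R)$. In each ordinary bond and each absorber, freeze $\varphi$ at one particle. The imaginary part of the frozen sum is $-\sum_j\varphi W_j$. By (17), the error made in freezing is at most
$$
\frac CR\sum_{|b|\le2R}r_b\,g_b\big(|\hat u(b)-c_R|+g_b\big).
$$
The first part is $o(R^d)$ by Hölder's inequality with exponents $6,2,3$. The second is $o(R^d)$ by the bound on $\max r_b$. The ergodic theorem now gives $\langle\!\langle W\rangle\!\rangle=0$. ∎

We now take the infinite-volume limit at fixed $k$ and $z$. Let $u^\tau$ solve $(A_q-z\chi)u^\tau=\chi f$ in $\Lambda+\tau$, for $\tau\in Ka\mathbb Z^d$. At a particle $x$, sum $u^\tau_x$ over those $\tau$ for which $x$ lies more than $10\bar r$ inside $\Lambda+\tau$, and multiply by $|b|/|\Lambda|$.

This average is $e^{ik\cdot j(x)}$ times a stationary function of the environment. It is bounded in mean square, by (12), (13) and Jensen's inequality. The translates for which $x$ is near the boundary are a fraction $O(1/L)$. By Cauchy–Schwarz they contribute $O(L^{-1/2})$ to the mean-square norm.

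So every sequence $L\to\infty$ has a subsequence along which the average converges weakly to an exact solution $U$ of $(A_q-z\chi)U=\chi f$ on the infinite system. Along this subsequence, by (12) and convexity,
$$
\frac{\mathbb E\,G_{p,q}}{|\Lambda|}\to\Phi:=\langle\!\langle\chi\bar f\cdot U\rangle\!\rangle,\qquad\eta\langle\!\langle\chi|U|^2\rangle\!\rangle+\langle\!\langle W(U)\rangle\!\rangle\le\operatorname{Im}\Phi . \tag{18}
$$
Multiply the equation for $U$ by $e^{-ik\cdot\pi(x)}$ and average. The forces are integrable and antisymmetric, so we obtain the balance of momentum
$$
\big\langle\!\big\langle\big(e^{-ik\cdot\pi(x)}-e^{-ik\cdot\pi(y)}\big)\sigma_{xy}(U)\big\rangle\!\big\rangle=\big\langle\!\big\langle e^{-ik\cdot\pi(x)}\chi\,(f+zU)\big\rangle\!\big\rangle . \tag{19}
$$

*Proof of Theorem 1.* Take $e_x=e$ and $z=k^2\zeta$, with $\operatorname{Im}\zeta>0$. Replacing $e^{ik\cdot x}$ by $e^{ik\cdot j(x)}$ changes $k^2\mathbb EG/|\Lambda|$ by $O(|k|)$. Up to this error, $k^2\mathbb EG/(\rho|\Lambda|)$ is the Stieltjes transform of the law of $\lambda/k^2$. We first find the limit of $k^2\Phi$ at fixed $0<q\le p\le p_0$.

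Put $Y_x=k^2e^{-ik\cdot j(x)}U_x$. By (18) and (13), both $\langle\!\langle|Y|^2\rangle\!\rangle$ and $\langle\!\langle W(|k|U)\rangle\!\rangle$ are bounded as $k\to0$. Moreover $A_q(|k|U)=O(|k|)$ in mean square. By (16), $\|g(|k|U)\|$ is bounded. By the remark after (16), the stretches of $|k|U$ in any bounded region are bounded in $L^2$ on events of probability arbitrarily close to one.

Along a subsequence all these quantities converge weakly. The phases tend to one locally, so the limiting stretches are stationary. On $X_\infty$ they are the stretches of an equilibrium $u$.

The stretches of $Y$ tend to zero, so its limit is constant on each cluster. On $X_\infty$ the limit is a deterministic vector $v$, by ergodicity. On a finite cluster it is $-e/\zeta$, as we see by summing the equation over the cluster. Let $\rho_p$ and $\rho_p'$ be the densities of massive particles inside and outside $X_\infty$. They do not depend on $q$. Then
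$$
k^2\Phi\to\rho_p\langle e,v\rangle-\rho_p'/\zeta .
$$

By stationarity of $Y$,
$$
|k|\,\mathbb E[\hat U(b)-\hat U(0)]=\frac{e^{ik\cdot b}-1}{|k|}\,\mathbb E[k^2\hat U(0)]\to i(\hat k\cdot b)\,v .
$$
The exponential tails of the holes make both expectations bounded linear functionals of the weakly convergent quantities. Hence $u$ has strain $\mathsf E=iv\otimes\hat k$.

By (17), the left side of (19) tends to $-i\Sigma\hat k$. On the right side the finite clusters contribute nothing, and the limit is $\rho_p(e+\zeta v)$. Lemma 4 lets us define a linear map $\mathsf A_q(\hat k)v=\Sigma(v\otimes\hat k)\hat k$ on the space of those $v$ for which $v\otimes\hat k$ is the strain of an equilibrium. This map does not depend on $p$ or $\zeta$. We have shown that
$$
(\mathsf A_q(\hat k)-\rho_p\zeta)\,v=\rho_p\,e . \tag{20}
$$

Equation (20) has a solution for every unit vector $e\in\mathbb C^d$. So $\mathsf A_q(\hat k)$ is defined on all of $\mathbb C^d$, and the matrix in (20) is invertible. Since this holds for every $\hat k$, all strains occur, and $\mathsf A_q$ is quadratic in $\hat k$. The limit is independent of the subsequences:
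$$
k^2\Phi\to\rho_p^2\big\langle e,(\mathsf A_q(\hat k)-\rho_p\zeta)^{-1}e\big\rangle-\rho_p'/\zeta . \tag{21}
$$

Multiply the inequality in (18) by $k^2$ and use weak lower semicontinuity. The terms from finite clusters cancel, and (20) gives
$$
-\operatorname{Im}\langle v,\mathsf A_q(\hat k)v\rangle\ge\langle\!\langle W(u)\rangle\!\rangle .
$$
The right side is positive by Lemma 4, since $\mathsf E\ne0$.

By (14) with $p=p_0$, the limit (21) does not depend on $q$. So $\mathsf A_q=\mathsf A$ is the same for all $q\in(0,p_0]$.

It remains to restore the masses. Given $X$ and the set of resonators, their labels are uniform on $[0,p_0]$. Hence $\mathbb E\|(1-\chi)u\|^2\le(p/p_0)\,\mathbb E\|u\|^2$ for every $u$ determined by $X$. Apply this in (15) to $f$ and to $(A-z)^{-1}f$. The bounds (12) and (13), which apply equally at $\bar z$ when $q=0$, give $\|u'\|\le C\|f\|/\eta$. We obtain
$$
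k^2\,\mathbb E|G-G_{p,0}|\le C_\zeta\sqrt p\,|\Lambda| ,
$$
with $C_\zeta$ independent of $p$, $L$ and small $k$.

Now take $q=p$ and let $p\to0$. Then $\rho_p\to\rho\theta$ and $\rho_p'\to\rho(1-\theta)$. With $\mathsf C=\mathsf A/(\rho\theta)$, the Stieltjes transforms converge to
$$
\theta\,\langle e,(\mathsf C(\hat k)-\zeta)^{-1}e\rangle-(1-\theta)/\zeta .
$$
This is the Stieltjes transform of the probability measure (3). ∎

We turn to the density of states. The finite clusters give a trivial atom at zero, so we keep only the infinite cluster. Let $D$ be any vague limit point, as $L\to\infty$, of
$$
\frac1{d\rho|\Lambda|}\,\mathbb E\sum_\alpha\|\mathbf 1_{X_\infty}\phi_\alpha\|^2\,\delta_{\lambda_\alpha}.
$$

**Theorem 2.** *Under the assumptions of Theorem 1, $D$ has no atom at $0$. There is $c>0$ such that, for all small $\eta>0$,*
$$
\int\frac{\eta}{\lambda^2+\eta^2}\,D(d\lambda)\ \ge\ \begin{cases}c\,\log(1/\eta),&d=2,\\ c,&d=3.\end{cases}
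$$

In two dimensions, therefore, $D$ cannot have a bounded density near zero. The linear law in $|\omega|$ fails on at least one of the stable and unstable branches.

*Proof.* Take $p=q=p_0$ and $z=i\eta$. Choose one exterior particle in each cell of $\mathcal R$. Let $e_x=e$ at these particles and $e_x=0$ elsewhere.

For small $k$, the term containing $f$ in (19) has norm at least $c$. By (17), the left side of (19) has norm at most $C|k|\,\|g(U)\|$. By (16) and (18), $\|g(U)\|^2\le C(1+\operatorname{Im}\Phi)$. The term containing $zU$ has norm at most $C\sqrt{\eta\operatorname{Im}\Phi}$. Thus
$$
c\le C|k|+C(|k|+\sqrt\eta)\sqrt{\operatorname{Im}\Phi} .
$$
So there is $k_0>0$ such that $\operatorname{Im}\Phi\ge c'/(k^2+\eta)$ for $|k|\le k_0$ and $\eta\le1$.

This load vanishes in the slots. Hence (12), (13) and (15) give
$$
|G-G_{p,0}|\le C\sqrt{\operatorname{Im}G\,\operatorname{Im}G_{p,0}} ,
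$$
and therefore $\operatorname{Im}G_{p,0}\le C\operatorname{Im}G$. With (14) and (18) we obtain
$$
\liminf_{L\to\infty}\frac{\mathbb E\operatorname{Im}G}{|\Lambda|}\ge\frac c{k^2+\eta},\qquad|k|\le k_0 .
$$
The average of $\operatorname{Im}G$ over the Brillouin zone of $a\mathbb Z^d$ is a sum of diagonal entries of $\operatorname{Im}(A-i\eta)^{-1}$. It is at most the trace of this matrix over $X_\infty$. Fatou's lemma gives the lower bound $c\int_{|k|\le k_0}d^dk/(k^2+\eta)$, as claimed.

To exclude an atom, fix a cube $\Delta\subset\Lambda$. Let $n_\Delta$ be the number of its particles, and $n_\partial$ the number of those within $\bar r$ of its boundary. Let $A'$ consist of the rows of $A$ at the remaining particles of $X_\infty\cap\Delta$, acting on displacements of $X_\infty\cap\Delta$. Every component of $X_\infty\cap\Delta$ reaches the boundary layer. So Lemma 1 gives $\dim\ker A'\le2dn_\partial$.

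Let $s$ be the smallest nonzero singular value of $A'$, and let $P$ be the spectral projection of $A$ on $(-\varepsilon,\varepsilon)$. Since $\operatorname{Tr}(A'PA'^T)\le\varepsilon^2dn_\Delta$, we have
$$
\operatorname{Tr}(P\,\mathbf 1_{X_\infty\cap\Delta})\le2dn_\partial+dn_\Delta\min(1,\varepsilon^2/s^2).
$$
Tile $\Lambda$ by translates of $\Delta$ and take expectations. Let $L\to\infty$, then $\varepsilon\to0$, and finally let $\Delta$ grow. This gives $D(\{0\})=0$. ∎

The last question is the localization of the unstable modes. The standard quantitative criterion for a localized interval is rapid decay of the mean eigenfunction correlator $\sum_\alpha|\phi_\alpha(x)||\phi_\alpha(y)|$. Theorem 1 rules this out, because modes that couple this strongly to long waves must be large. A related heuristic argument for plasmons was given in [19].

**Theorem 3.** *Under the assumptions of Theorem 1 there are $\kappa,c>0$ such that, for all large $R$ and with $I_R=(-2\kappa R^{-2},-\kappa R^{-2})$,*
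$$
\liminf_{L\to\infty}\frac1{|\Lambda|}\,\mathbb E\sum_{R<|x-y|<2R}\ \sum_{\lambda_\alpha\in I_R}|\phi_\alpha(x)|\,|\phi_\alpha(y)|\ge c . \tag{22}
$$
*Consequently, for every $\varepsilon>0$,*
$$
\lim_{L\to\infty}\frac1{|\Lambda|}\,\mathbb E\sum_{-\varepsilon<\lambda_\alpha<0}\Big(\sum_x|\phi_\alpha(x)|\Big)^2=\infty . \tag{23}
$$

*Proof.* Take $e$ real. Let $s(k)$ be the mass that (3) gives to the interval $(-2/k^2,-1/k^2)$. This function is bounded, is positive and continuous for $k\ne0$, and tends to zero as $k\to0$. It is therefore not a polynomial, and its Fourier transform is not supported at the origin. So there is a smooth function $\varphi(x)=\int\hat\varphi(k)e^{ik\cdot x}dk$, supported in some shell $r_0<|x|<2r_0$, with $\int\hat\varphi\,s\ne0$.

Put $\kappa=r_0^2$, and let $P$ be the spectral projection on $I_R$. Then
$$
\frac1{\rho|\Lambda|}\,\mathbb E\sum_{x,y}\varphi\big(r_0(y-x)/R\big)\,e\cdot P(x,y)e=\int\hat\varphi(k)\,S_{L,\,r_0k/R}(I_R)\,dk .
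$$
By Theorem 1, for each $k\ne0$,
$$
\lim_{R\to\infty}\limsup_{L\to\infty}\big|S_{L,\,r_0k/R}(I_R)-s(k)\big|=0 .
$$
The integrand is dominated by $|\hat\varphi|$. So the right side tends to $\int\hat\varphi\,s$ in the same iterated sense. The modulus of the left side is at most a constant times the quantity in (22). This proves (22). Summing it over disjoint dyadic shells gives (23). ∎

We have shown that, for soft spheres with a large enough sharp cut-off, long waves see a homogeneous medium with complex moduli at every positive temperature. At no such temperature are the unstable modes all localized with a summable mean correlator. The proof uses very rare clusters, so it gives the sign of the imaginary parts but no realistic estimate of their size. Theorem 3 does not decide between a band of extended unstable modes and a localization length that diverges as $\lambda\to0^-$. Upper bounds on $D$, the form of its singularity in three dimensions, and the removal of the cut-off remain open.

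---

[1] T. Keyes, J. Phys. Chem. A **101**, 2921 (1997).

[2] S. D. Bembenek and B. B. Laird, Phys. Rev. Lett. **74**, 936 (1995).

[3] D. Coslovich, A. Ninarello and L. Berthier, arXiv:1811.03171; V. I. Clapa, T. Kottos and F. W. Starr, J. Chem. Phys. **136**, 144504 (2012).

[4] A. Zaccone and M. Baggioli, arXiv:2101.01380.

[5] S. N. Taraskin and S. R. Elliott, Phys. Rev. B **65**, 052201 (2002).

[6] W. Schirmacher, T. Bryk and G. Ruocco, Proc. Natl. Acad. Sci. USA **119**, e2119288119 (2022); S. Mossa, T. Bryk, G. Ruocco and W. Schirmacher, arXiv:2302.02681.

[7] A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett. **83**, 108 (1999).

[8] T.-M. Wu and R. F. Loring, J. Chem. Phys. **97**, 8568 (1992); Y. Wan and R. M. Stratt, J. Chem. Phys. **100**, 5123 (1994).

[9] A. M. Dykhne, Sov. Phys. JETP **32**, 63 (1971); see also Y. V. Fyodorov, arXiv:cond-mat/9906085.

[10] G. Bouchitté, C. Bourel and L. Manca, arXiv:1305.7129.

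[11] V. V. Jikov, S. M. Kozlov and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals* (Springer, 1994).

[12] T. Dang, Y. Gorb and S. Jiménez Bolaños, arXiv:2608.05077.

[13] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[14] D. Ruelle, *Statistical Mechanics: Rigorous Results* (Benjamin, 1969); Commun. Math. Phys. **18**, 127 (1970).

[15] G. W. Milton and P. Seppecher, Proc. R. Soc. A **464**, 967 (2008).

[16] T. M. Liggett, R. H. Schonmann and A. M. Stacey, Ann. Probab. **25**, 71 (1997).

[17] J.-D. Deuschel and A. Pisztora, Probab. Theory Relat. Fields **104**, 467 (1996); Á. Timár, Proc. Amer. Math. Soc. **141**, 475 (2013).

[18] D. Haussler and E. Welzl, Discrete Comput. Geom. **2**, 127 (1987).

[19] M. I. Stockman, S. V. Faleev and D. J. Bergman, Phys. Rev. Lett. **87**, 167401 (2001).
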